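# Positivity meets steady states: the sharp step bound for linear ADI schemes on upwind Fokker–Planck generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Itkin and Kazbek observed that positivity of an alternating direction implicit (ADI) step can be checked factor by factor when the step is a product, but not for stabilizing-correction schemes. The latter have the advantage of preserving steady states. We determine how far the two properties can coexist. Our setting is that of linear schemes with generator-independent coefficients, applied to all first-order upwind Fokker–Planck generators with bounded directional rates. A scheme is positive exactly when it is an average of products of directional Euler steps. A positive scheme preserves steady states exactly when this average comes from a stopping rule for a sequence of independent random directions. This gives the largest admissible step for every sequence of directional sweeps, and the unique scheme attaining it. With $d\ge2$ directions, rate bound $q$ and $S$ sweeps, the step is at most $2(S-1)/(d(d-1)q)$, whatever solves, exponentials or stored vectors are used. Peaceman–Rachford attains the bound for $d=2$. For every $d$, schemes of any fixed order attain it asymptotically as $S\to\infty$. For rational schemes, a bound linear in the degree already holds for constant-coefficient advection. We also prove a noncommutative Bernstein theorem: a scheme that is positive without any rate bound is an average of time-ordered exponentials along monotone paths.

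## 1 Introduction

A discretization of the Fokker–Planck equation (FPE) should keep the density nonnegative, conserve its mass, and leave the stationary density at rest. In several dimensions it should also be cheap. One therefore splits the discrete generator into directional parts, $F=A_1+\dots+A_d$, and works with one direction at a time.

Itkin and Kazbek [10], building on [8], sort the resulting schemes into two families. A *multiplicative* step is a product of functions of the $A_i$, and it is nonnegative whenever its factors are. An *affine* step, such as that of Douglas, Craig–Sneyd or Hundsdorfer–Verwer, subtracts stage vectors, so the signs of its factors give no information. They identify this distinction as the one that governs positivity.

Their argument shows that one method of proof fails for affine schemes. It does not decide whether some affine scheme, perhaps with many stages or with exact directional exponentials, is positive at large steps. The question matters because affine schemes fix every stationary density $\pi$. Multiplicative schemes generally do not when the stationary state carries a current, since then $F\pi=0$ while $A_i\pi\neq0$.

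We answer the question for linear schemes whose coefficients depend on the generator only through bounds $q_i$ on its directional rates. Both properties are required on all first-order upwind generators obeying these bounds. The answer rests on three observations.

### 1.1 Observation A

The matrices $P_i=I+A_i/q_i$ are stochastic, and every resolvent or exponential of $A_i$ is a power series in $P_i$. The assembled step is therefore a series $\sum_w c_wP_w$ over words $w$ in the directions. Each coefficient $c_w$ occurs as an entry of the transition matrix for a suitable drift. Positivity of the assembled step thus means that $c$ is the law of a random word, regardless of the signs inside the stages.

### 1.2 Earlier work

**One operator.** For $d=1$, Observation A is the absolute monotonicity criterion of Bolley and Crouzeix [2], developed further by Spijker [18] and Kraaijevanger [12]. Our test generators extend the bidiagonal test matrices of that theory. The expansion in $P_i$ is Jensen's uniformization [11]. Without a rate bound, Bernstein's theorem [1] identifies the positive schemes with averages of exponentials.

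**Several operators.** Higueras [7] and Sandu and Günther [15] give monotonicity regions for additive Runge–Kutta methods, a framework that contains the classical ADI schemes [5]. Sheng [16] studied nonnegative combinations of products of forward exponentials, taking that form as a hypothesis. Steady-state preservation is discussed in [6, 17]. Ryu [14] proved impossibility results for resolvent splittings of nonlinear monotone inclusions, which do not concern positivity. Continuum limits of random words, close in spirit to those in Theorem 3, appear in [4].

**What was missing.** These works test a given method or assume its form. To our knowledge, none classifies the positive splitting schemes or finds the best step over all schemes that also preserve steady states.

### 1.3 Observation B

Read the random word from left to right. A positive scheme preserves steady states precisely when each new letter is drawn independently, with probabilities proportional to $q_i$. The only freedom left to the designer is when to stop. For example, the Peaceman–Rachford scheme [13] at its largest positive step tosses a fair coin until the pattern $12$ first appears.

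### 1.4 Observation C

A sweep in one direction can supply an arbitrarily long run of one letter. Independent letters, however, come in short runs, and every new run uses up a sweep. The mean length of the word is proportional to the time step. It is therefore at most proportional to the number of sweeps, and optional stopping gives the exact constant.

We obtain four results.

First, we classify the positive schemes, the schemes that preserve steady states, and the schemes that are positive for all rate bounds (Theorems 1–3).

Second, we prove an inequality linking the step to the worst negative mass and the worst steady-state defect. When both vanish, it gives the exact optimal step and the unique optimal scheme for each sequence of sweeps (Theorem 4).

Third, for equal rate bounds, any fixed order of accuracy is compatible with an asymptotically optimal step per sweep (Theorem 6).

Fourth, for rational schemes, a step restriction of the same size is forced by a single advection problem with constant coefficients (Theorem 7).

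Section 2 fixes the setting. Section 3 contains the classification, Section 4 the step bound, and Section 5 the constant-coefficient result. Section 6 concludes. The proofs are collected in the appendix.

## 2 Generators and schemes

Let $d\ge2$ and consider
$$
\partial_tp=\sum_{i=1}^d\Bigl(-\partial_i[\mu_ip]+\partial_i^2[\Sigma_{ii}p]\Bigr),\qquad \Sigma_{ii}\ge0,
$$
on a finite tensor grid with a zero-flux closure. In the first-order upwind discretization, $A_i$ moves mass from a node to its two neighbours in direction $i$ at rates $\Sigma_{ii}/h_i^2+\mu_i^{\pm}/h_i$. Every pair of nonnegative rates arises in this way.

**Generators.** Fix $\mathbf q=(q_1,\dots,q_d)$ with $q_i>0$, and put $Q=\sum_iq_i$.

- $\mathcal M(\mathbf q)$ is the set of tuples $A=(A_1,\dots,A_d)$ of matrices of any common size such that $A_i$ has nonnegative off-diagonal entries, zero column sums, and diagonal entries at least $-q_i$.
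- $\mathcal G(\mathbf q)\subset\mathcal M(\mathbf q)$ consists of the upwind discretizations above, on boxes of any size in $\mathbb Z^d$.

Thus $1/q_i$ is the forward Euler limit for direction $i$ alone, and $P_i=I+A_i/q_i$ is column-stochastic.

**Words.** For a word $w=w_1\cdots w_n$ in the letters $1,\dots,d$, write $P_w=P_{w_1}\cdots P_{w_n}$. Its length is $|w|$, and $|w|_i$ is the number of letters $i$ in it. The empty word gives $P_\varnothing=I$.

**Schemes.** A *linear scheme of step $t$* is a series with real coefficients,
$$
R(A)=\sum_wc_wP_w,\qquad \sum_w(1+|w|)\,|c_w|<\infty, \tag{1}
$$
such that
$$
\sum_wc_w=1,\qquad \sum_wc_w|w|_i=q_it\quad(1\le i\le d). \tag{2}
$$
Condition (2) is consistency, $R(\varepsilon A)=I+\varepsilon tF+o(\varepsilon)$, and it implies exact mass conservation. The coefficients may depend on $\mathbf q$ and $t$, but not on $A$.

A *schedule* is a sequence of directions $(i_1,\dots,i_S)$. We call $R$ a *splitting scheme* with this schedule if $c$ is supported on
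$$
\mathcal W_S=\{\,i_S^{n_S}\cdots i_1^{n_1}:\ n_j\ge0\,\}.
$$

A function holomorphic near the disc $|z+q_i|\le q_i$ expands in powers of $1+z/q_i$ with geometrically decaying coefficients. Hence every real, consistent, finite sum
$$
R=\sum_\alpha f_{\alpha,S}(A_{i_S})\cdots f_{\alpha,1}(A_{i_1}) \tag{3}
$$
of products of such functions is a splitting scheme. In algorithmic terms, sweep $j$ may apply any number of functions of $A_{i_j}$ to any vectors computed so far. Linear combinations and storage are free. An explicit multiplication by $A_i$ counts as work in direction $i$. Unsplit methods, such as Crank–Nicolson applied to $F$, are linear schemes as well.

**The two properties.** A scheme is *positive* if $R(A)\ge0$ entrywise for all $A\in\mathcal G(\mathbf q)$. It *preserves steady states* if $R(A)\pi=\pi$ whenever $A\in\mathcal G(\mathbf q)$ and $\pi$ is a probability vector with $F\pi=0$.

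We measure their failure on the larger class $\mathcal M(\mathbf q)$. The *negative mass* $\nu(R)$ is the supremum of $\|(R(A)p)^-\|_1$ over $A$ and probability vectors $p$. The *steady-state defect* $\delta(R)$ is the least constant such that
$$
\|R(A)\pi-\pi\|_1\le\delta(R)\sum_i\|A_i\pi\|_1
$$
for all $A$ and all stationary densities $\pi$.

## 3 Classification of positive schemes

### 3.1 Random words

**Theorem 1 (Positivity).** *For a linear scheme the following are equivalent:*

*(a) $R$ is positive;*

*(b) $R(A)\ge0$ for all $A\in\mathcal M(\mathbf q)$;*

*(c) $c_w\ge0$ for all $w$, that is, $R=\mathbb E\,P_W$ for a random word $W$.*

*For every linear scheme, $\nu(R)=\sum_wc_w^-$.*

*Proof.* See Appendix A.1.

### 3.2 Stopping rules

Let $m_u$ be the sum of $c_w$ over all words $w$ that begin with $u$. Put
$$
a_{u,i}=m_{ui}/q_i .
$$
A *stopping rule* writes a word from left to right. After each prefix, including the empty one, it decides whether to stop, possibly at random. If it continues, it appends an independent letter, equal to $i$ with probability $q_i/Q$.

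**Theorem 2 (Steady states).** *For a linear scheme the following are equivalent:*

*(a) $R$ preserves steady states;*

*(b) for every $u$, the number $a_{u,i}=a_u$ does not depend on $i$;*

*(c) $R=I+\Psi F$ for an absolutely convergent series $\Psi=\sum_ua_uP_u$.*

*For every linear scheme,*
$$
\delta(R)=\tfrac12\max_{i,l}\sum_u|a_{u,i}-a_{u,l}|. \tag{4}
$$
*A scheme of step $t$ is positive and preserves steady states if and only if $R=\mathbb E\,P_W$, where $W$ is produced by a stopping rule and $\mathbb E|W|=Qt$.*

*Proof.* See Appendix A.2.

Form (c) is the increment form of the stabilizing-correction schemes, so preservation of steady states forces the affine structure. Since $F=\sum_iq_iP_i-QI$, the coefficients of such a scheme are
$$
c_\varnothing=1-Qa_\varnothing,\qquad c_{ui}=q_ia_u-Qa_{ui}. \tag{5}
$$

### 3.3 Unconditional positivity

A *monotone path* of length $\Lambda$ is a map $X:[0,\infty)\to\mathbb R^d$ with $X(0)=0$, nondecreasing coordinates, and $\sum_iX_i(s)=\min(s,\Lambda)$. Its time-ordered exponential is $U_X(A)=U(\Lambda)$, where
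$$
U'(s)=\Bigl(\sum_iX_i'(s)A_i\Bigr)U(s),\qquad U(0)=I .
$$

**Theorem 3 (Noncommutative Bernstein theorem).** *Let $R$ be a single map which, for every $q>0$, is a linear scheme of step $t$ on $\mathcal M(q,\dots,q)$. Then $R$ is positive for every $q$ if and only if*
$$
R(A)=\mathbb E\,U_X(A)
$$
*for a random monotone path $X$ whose law does not depend on $A$. In that case:*

*(a) if $R$ is a splitting scheme with schedule $(i_1,\dots,i_S)$ for every $q$, then*
$$
R=\mathbb E\bigl[e^{\tau_SA_{i_S}}\cdots e^{\tau_1A_{i_1}}\bigr]
$$
*for random times $\tau_j\ge0$;*

*(b) if $R$ preserves steady states for every $q$, then $R=\mathbb E\,e^{\tau F}$ for a random time $\tau\ge0$.*

*If the hypotheses of both (a) and (b) hold, then $R=I$ and $t=0$.*

*Proof.* See Appendix A.3.

Part (a) gives a precise form to the distinction drawn in [10]. However its stages are written, an unconditionally positive splitting scheme is an average of multiplicative ones.

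## 4 The sharp step bound

### 4.1 The optimal scheme

Fix a schedule. Call an index $j$ *complete* if every direction occurs among $i_1,\dots,i_j$. Let $\ell(j,l)$ be the last index not exceeding $j$ at which direction $l$ occurs, when there is one. In particular, $\ell(j,i_j)=j$.

Set $t_j=0$ if $j$ is incomplete. Otherwise define $t_j$ by
$$
\sum_{l=1}^dq_l\bigl(t_j-t_{\ell(j,l)}\bigr)=1. \tag{6}
$$
Given a density $p$, set $Y_j=p$ if $j$ is incomplete. Otherwise solve
$$
\bigl((Q-q_{i_j})I-A_{i_j}\bigr)Y_j=\sum_{l\ne i_j}(q_lI+A_l)\,Y_{\ell(j,l)}. \tag{7}
$$
Define $R^\star p=Y_S$. Sweep $j$ performs at most one tridiagonal solve per grid line and stores $(q_{i_j}I+A_{i_j})Y_j$. Keeping one vector per direction is also a feature of vector additive schemes [19].

**Theorem 4 (Step bound).** *Every splitting scheme with this schedule and step $t$ satisfies*
$$
t\le\bigl(1+\nu(R)\bigr)\,t_S+(d-1)\,\delta(R). \tag{8}
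$$
*Assume that $S$ is complete. Then:*

*(a) A positive scheme that preserves steady states has $t\le t_S$. Equality holds for $R^\star$ and for no other such scheme.*

*(b) Equality in (8) is attained with $\delta=0$ and any prescribed $\nu\ge0$.*

*(c) If $d=2$, $S\ge3$ and the schedule alternates, equality in (8) is attained for every prescribed pair $\nu,\delta\ge0$.*

*Proof.* See Appendix A.4.

For an alternating schedule in two directions, (6) gives $t_S=\sum_{j<S}1/q_{i_j}$. Every sweep but the last contributes one forward Euler limit.

**Corollary 5 (Equal rates).** *Let $q_1=\dots=q_d=q$. A positive splitting scheme with $S$ sweeps that preserves steady states satisfies*
$$
qt\le\frac{2(S-1)}{d(d-1)}. \tag{9}
$$
*For the cyclic schedule, $qt_S\ge 2(S-d+1)/(d(d-1))$. For $d=2$ and $S=2n+1$ alternating sweeps, $R^\star$ consists of $n$ Peaceman–Rachford steps of length $2/q$.*

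*Proof.* See Appendix A.5.

| Directions | $S=3$ | $S=5$ | $S=7$ | $\lim_{S\to\infty} qt_S/S$ |
|---|---|---|---|---|
| $d=2$ | $2$ | $4$ | $6$ | $1$ |
| $d=3$ | $1/2$ | $9/8$ | $57/32$ | $1/3$ |
| $d=4$ | $0$ | $4/9$ | $64/81$ | $1/6$ |

*Table 1. The optimal Courant number $qt_S$ for the cyclic schedule, from (6).*

**Remark 1 (Multistep methods).** The scheme $R$ may represent a whole computation, including its starting procedure. Suppose that a multistep method uses $s$ sweeps per step $\Delta t$. Suppose also that, after any number of steps, its output is consistent, positive and preserves steady states. Applying (9) to $N$ steps and letting $N\to\infty$ gives
$$
q\Delta t\le \frac{2s}{d(d-1)}.
$$
No sign condition on the internal vectors is needed.

**Remark 2 (Mixed derivatives).** A scheme for the anisotropic FPE reduces to a directional scheme when the cross-diffusion vanishes. The bound therefore applies to any positivity guarantee that includes this case, whether the mixed term is treated explicitly or implicitly.

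**Remark 3 (No large-step window).** A weaker bound can be seen on one fixed problem. Let mass move at rate $q_*=\min(q_1,q_2)$ along a staircase $x_0,\dots,x_{S+1}$ whose edges alternate between directions 1 and 2. Let the last node be absorbing, and let $p$ be uniform on $x_0,\dots,x_S$. With $\mathbf e_x$ the unit mass at $x$,
$$
Fp=\frac{q_*}{S+1}\,(\mathbf e_{x_{S+1}}-\mathbf e_{x_0}).
$$
Take a scheme with $S$ sweeps that preserves steady states, so that $R=I+\Psi F$. Then $\Psi\mathbf e_{x_{S+1}}=t\,\mathbf e_{x_{S+1}}$. A sweep advances mass by at most one node, so $\Psi\mathbf e_{x_0}$ vanishes at $x_{S+1}$. Hence $Rp$ has mass $q_*t/(S+1)$ at the last node, and negative mass at least $q_*t/(S+1)-1$ elsewhere. On this problem, enlarging the step cannot restore positivity.

### 4.2 Relation to the Douglas scheme

The Douglas scheme with parameter $\theta>0$ has
$$
\Psi=t\,(I-\theta tA_d)^{-1}\cdots(I-\theta tA_1)^{-1}.
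$$
Take equal rates and put $\lambda=qt$. On the words $u=d^{n_d}\cdots1^{n_1}$,
$$
a_u=\frac{t}{(1+\theta\lambda)^d}\Bigl(\frac{\theta\lambda}{1+\theta\lambda}\Bigr)^{|u|},
$$
and $a_u=0$ on all other words. By (5) and Theorem 1, the scheme is positive exactly when
$$
(d-1)\theta\lambda\le1\qquad\text{and}\qquad d\lambda\le(1+\theta\lambda)^d .
$$
The choice $\theta=(1-1/d)^{d-1}$ allows $\lambda=d^{d-1}/(d-1)^d$. This equals $qt_{2d-1}$ for the schedule $(2,\dots,d,1,2,\dots,d)$ of one Douglas step. In three dimensions, $\theta=4/9$ thus gives the optimal scheme for that five-sweep schedule. The subtractions in its stages do not prevent positivity.

### 4.3 Higher order

A scheme has *order $k$* if the expansion of $R-e^{tF}$ in the noncommuting variables $A_i$ has no terms of degree at most $k$. If $R$ is also positive, then $R((\Delta t/t)A)$ is a method of order $k$ that is positive for all $\Delta t\le t$.

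**Theorem 6 (Every order).** *Let $q_1=\dots=q_d=q$, $k\ge1$ and $0<\eta<1$. For all sufficiently large $S$ there is a positive scheme of the form (3), with $S$ cyclic sweeps, that preserves steady states, has order $k$, and has step*
$$
t=(1-\eta)\,\frac{2S}{d(d-1)\,q}.
$$

*Proof.* See Appendix A.6.

The theorem counts sweeps. Its schemes apply many powers of $P_i$ within a sweep, and we make no claim about their arithmetic cost.

## 5 Constant coefficients

The tests behind Theorem 1 have coefficients that vary on the scale of the grid. For rational schemes, the restriction does not depend on such tests. Consider upwind advection with constant velocity,
$$
A_i=q_i(E_i-I)\quad\text{on }\ell^1(\mathbb Z^d), \tag{10}
$$
where $E_i$ is the unit shift in direction $i$. These operators commute, so a scheme acts through its scalar stability function $r(z_1,\dots,z_d)$. One solve now spreads mass along an entire half-line, and the argument of Remark 3 is unavailable.

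We say that $r$ has *degree at most $n$ in $z_1$* if there is a nonzero polynomial $b(z_1)$ of degree at most $n$ such that $br$ is a polynomial of degree at most $n$ in $z_1$. This holds when the scheme performs at most $n$ multiplications by $A_1$ or solves with matrices $I-hA_1$. The other directions may use exponentials.

**Theorem 7 (Constant coefficients).** *Let $r$ be holomorphic near the closed polydisc $|z_i+q_i|\le q_i$ and have degree at most $n$ in $z_1$. Assume that, near the origin,*
$$
r(z)=1+t\sum_iz_i+O(|z|^2),\qquad r(z)=1\ \text{ whenever }\sum_iz_i=0 .
$$
*If $r(A)\ge0$ for the single tuple (10), then*
$$
t\le n\Bigl(\frac1{q_1}+\frac2{Q-q_1}\Bigr).
$$

*Proof.* See Appendix A.7.

The conditions at the origin hold for every scheme (3) that preserves steady states. Indeed, its coefficients decay geometrically, so the identity in Theorem 2(c) holds for scalars in a neighbourhood of the origin.

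For $d=2$, the scheme $R^\star$ with schedule $(2,1,2,\dots,1,2)$ of length $2n+1$ has degree $n$ in $z_1$ and step $n(1/q_1+1/q_2)$. With equal rates, the best Courant number for constant coefficients therefore lies between $2n$ and $3n$.

## 6 Discussion and Conclusions

For linear schemes on upwind Fokker–Planck generators, the two families of [10] correspond to two properties. Positivity forces an average of products, and preservation of steady states forces the increment form. The schemes with both properties are the stopping rules. They exist up to the step $t_S$, which (7) attains. Beyond that step, (8) says how much negative mass or steady-state error must be accepted in the worst case.

The results concern guarantees over a class of generators. They do not exclude larger positive steps on a narrower class, such as diffusion-dominated problems with smooth coefficients. They do not cover nonlinear limiters [9], or schemes that use the stationary density or individual matrix entries. The constructions need nonnegative off-diagonal entries, so they give no guarantee for the second-order, eventually positive stencils of [8, 10].

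Two constants remain open. One is the best coefficient of $\delta$ in (8) for $d\ge3$. The other is the best constant in Theorem 7.

## Appendix A. Proofs

Telescoping gives $P_w-I=\sum P_u(P_i-I)$, where the sum runs over the nonempty prefixes $ui$ of $w$. By (1) and (2),
$$
R=I+\sum_{u,i}a_{u,i}P_uA_i,\qquad \sum_ua_{u,i}=\frac1{q_i}\sum_wc_w|w|_i=t, \tag{A.1}
$$
and the series converge absolutely.

**Tree generators.** Let $\mathcal T$ be a finite nonempty set of words that contains all suffixes of its members. Take as nodes the words in $\mathcal T$ and the words $iu$ with $u\in\mathcal T$. Let $A_i$ move mass from each $u\in\mathcal T$ to $iu$ at rate $q_i$. All other nodes are absorbing. The underlying graph is a tree rooted at $\varnothing$.

Here $P_i\mathbf e_u=\mathbf e_{iu}$ for $u\in\mathcal T$, and mass that leaves $\mathcal T$ never returns. Thus, for every word $v$,
$$
(P_v\mathbf e_\varnothing)(u)=\mathbf 1_{\{v=u\}}\qquad(u\in\mathcal T). \tag{A.2}
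$$

We use two cases.

- The *full tree* has $\mathcal T=\{u:|u|<N\}$. Its generator lies in $\mathcal M(\mathbf q)$.
- The *comb of $w$* has as $\mathcal T$ the set of suffixes of $w$. There is at most one suffix of each length, so $u\mapsto(|u|_1,\dots,|u|_d)$ is injective on the nodes. It maps edges of $A_i$ to grid edges in direction $i$. Adding isolated nodes to fill a box gives a generator $A^w\in\mathcal G(\mathbf q)$.

### A.1 Proof of Theorem 1

Clearly (c) implies (b), and (b) implies (a). By (A.2), the entry of $R(A^w)\mathbf e_\varnothing$ at the node $w$ is $c_w$. Hence (a) implies (c).

For a probability vector $p$ we have $(Rp)^-\le\sum_wc_w^-P_wp$, so $\nu\le\sum_wc_w^-$. On the full tree, $R\mathbf e_\varnothing$ has the entries $c_u$ for $|u|<N$. Letting $N\to\infty$ gives the reverse inequality. ∎

### A.2 Proof of Theorem 2

By (A.1), (b) implies (c). Clearly (c) implies (a).

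*From (a) to (b).* Fix a word $w$ and directions $i\ne l$. Let $e_i,e_l$ be the corresponding lattice vectors. Attach to the comb of $w$ the square with corners $0,-e_i,-e_i-e_l,-e_l$. It meets the comb only at the root $0$.

Choose $A'\in\mathcal G(\mathbf q)$ with positive rates on the reversed edges of the comb and in one sense around the square, and with no other jumps. For $0<\varepsilon<1$ put
$$
A^\varepsilon=(1-\varepsilon)A^w+\varepsilon A'\in\mathcal G(\mathbf q).
$$
This chain is irreducible on the union of the comb and the square. It has a stationary density $\pi$ that is positive there and zero elsewhere.

Removing a comb edge disconnects the graph, so the net stationary current through that edge is zero. The four edges of the square then carry a common current $J>0$. Consequently
$$
A^\varepsilon_i\pi=Jv=-A^\varepsilon_l\pi,
$$
and all other directions annihilate $\pi$. The vector $v$ equals $\pm1$ at the four corners, vanishes elsewhere, and does not depend on $\varepsilon$.

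Now (a) and (A.1) give
$$
\sum_u(a_{u,i}-a_{u,l})P^\varepsilon_uv=0 .
$$
Let $\varepsilon\to0$, using dominated convergence. In the limit, the three corners other than the root are isolated. By (A.2), the entry at the node $w$ is $\pm(a_{w,i}-a_{w,l})$. This proves (b).

*Formula (4).* Let $F\pi=0$ and put $v_i=A_i\pi$. By (A.1),
$$
\|R\pi-\pi\|_1\le\sum_x\sum_u\Bigl|\sum_ia_{u,i}v_i(x)\Bigr| .
$$
For each node $x$, the vector $(v_i(x))_i$ has zero sum. It is therefore a nonnegative combination of vectors $e_i-e_l$, with total weight $\frac12\sum_i|v_i(x)|$. This proves that $\delta$ is at most the right side of (4).

For the reverse inequality, take two full trees with roots $x$ and $y$. Perturb as above by reversed tree edges, a jump $x\to y$ in direction $i$, and a jump $y\to x$ in direction $l$. Then
$$
A_i\pi=J(\mathbf e_y-\mathbf e_x)=-A_l\pi,
$$
and the other directions annihilate $\pi$. The norms $\|A_j\pi\|_1$ add up to $4J$. Divide the inequality defining $\delta$ by $J$ and let $\varepsilon\to0$. By (A.2),
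$$
4\delta\ge2\sum_{|u|<N}|a_{u,i}-a_{u,l}| .
$$
Let $N\to\infty$.

*Stopping rules.* Since $\sum_im_{ui}=m_u-c_u$, condition (b) is equivalent to
$$
m_{ui}=\frac{q_i}{Q}\,(m_u-c_u). \tag{A.3}
$$
Suppose that $c\ge0$ and (A.3) holds. Consider the rule that stops at $u$ with probability $c_u/m_u$ when $m_u>0$. By induction it reaches $u$ with probability $m_u$, so it produces $u$ with probability $c_u$. By (2), $\mathbb E|W|=Qt$.

Conversely, the law of any stopping rule satisfies (A.3). If $\mathbb E|W|=Qt$, summing (A.3) over $u$ gives $\mathbb E|W|_i=q_it$, which is (2). ∎

### A.3 Proof of Theorem 3

Each $U_X(A)$ is column-stochastic, so the representation implies positivity.

Conversely, Theorem 1 gives a random word $W_q$ for each $q$. Let $X^q$ be the path that reads $W_q$ from right to left and moves a distance $1/q$ in the direction of each letter. Its length $\Lambda_q=|W_q|/q$ has mean $d\,t$.

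Equip the monotone paths with the supremum norm. By the Arzelà–Ascoli theorem, the paths of length at most $K$ form a compact set. Markov's inequality shows that the laws of $X^q$ are tight. Along some sequence $q\to\infty$ they therefore converge to the law of a random monotone path $X$.

Fix $A$. The map $X\mapsto U_X(A)$ is bounded and continuous. Indeed, uniform convergence of paths gives bounded lengths and weak-* convergence of the derivatives. Each iterated integral in the series for $U_X$ then converges, and the series is dominated by an exponential series.

For large $q$, both $P_i$ and $e^{A_i/q}$ are stochastic, and they differ by $O(q^{-2})$. Telescoping gives
$$
\mathbb E\,\|P_{W_q}-U_{X^q}(A)\|_1\le \mathbb E|W_q|\cdot O(q^{-2})=O(q^{-1}).
$$
Since $R(A)=\mathbb E\,P_{W_q}$ for every large $q$, we obtain $R(A)=\mathbb E\,U_X(A)$.

*Part (a).* Each $X^q$ consists of consecutive segments in the directions $i_1,\dots,i_S$, some possibly of length zero. Such paths form a closed set, so $X$ has the same form almost surely. The $\tau_j$ are the lengths of its segments.

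*Part (b).* By Theorem 2, $W_q$ is an initial segment of a sequence of independent uniform letters. By Kolmogorov's maximal inequality, the largest difference between two letter counts, over prefixes of length at most $Kq$, is $O(\sqrt q)$ in probability. A suffix count is the difference of two prefix counts. Tightness of $\Lambda_q$ now gives $\sup_s|X_i^q(s)-X^q_l(s)|\to0$ in probability. Thus all coordinates of $X$ coincide, and $U_X=e^{(\Lambda/d)F}$.

Finally, for $d\ge2$, a path that lies on the diagonal and consists of axis-parallel segments has length zero. ∎

### A.4 Proof of Theorem 4

*The sequence $t_j$ is nondecreasing.* At the first complete index, (6) gives $t_j>0$. Suppose that $j-1$ is complete and $t_1\le\dots\le t_{j-1}$. All terms of (6) at $j-1$ are nonnegative. Dropping the term $l=i_j$ gives
$$
\sum_{l\ne i_j}q_l\bigl(t_{j-1}-t_{\ell(j,l)}\bigr)\le1=\sum_{l\ne i_j}q_l\bigl(t_j-t_{\ell(j,l)}\bigr).
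$$
Hence $t_{j-1}\le t_j$. In particular, $t_j>0$ exactly when $j$ is complete.

*Positions.* Define the position of a word by
$$
j(\varnothing)=S,\qquad j(ul)=\ell(j(u),l),
$$
whenever the right side exists. A word has a position if and only if it belongs to $\mathcal W_S$. In one direction, the positions of its prefixes assign its letters to nonincreasing sweep indices. In the other, if $w=i_S^{n_S}\cdots i_1^{n_1}$, induction shows that the position of each nonempty prefix exists and is at least the index of the block containing its last letter.

*The inequality.* Telescoping over prefixes gives
$$
\sum_wc_w\bigl(t_S-t_{j(w)}\bigr)=\sum_{u\in\mathcal W_S}\ \sum_{i:\,ui\in\mathcal W_S}a_{u,i}\,q_i\bigl(t_{j(u)}-t_{j(ui)}\bigr). \tag{A.4}
$$
By Theorem 1 and (2), the left side is at most $t_S\sum_wc_w^+=(1+\nu)t_S$.

Each inner sum on the right is at least $\min_ia_{u,i}$, for the following reasons.

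- If $j(u)$ is complete, (6) and monotonicity make it a convex combination of the numbers $a_{u,i}$.
- If $j(u)$ is incomplete, the inner sum is zero. Some letter $i$ cannot follow $u$, and for that letter $a_{u,i}=0$.

For $u\notin\mathcal W_S$, all $a_{u,i}$ vanish. Therefore
$$
(1+\nu)t_S\ge\sum_u\min_ia_{u,i}\ge\sum_ua_{u,1}-\sum_{l=2}^d\sum_u(a_{u,1}-a_{u,l})^+ .
$$
By (A.1), $\sum_ua_{u,l}=t$ for every $l$. Hence
$$
\sum_u(a_{u,1}-a_{u,l})^+=\tfrac12\sum_u|a_{u,1}-a_{u,l}|\le\delta .
$$
This proves (8).

*Part (a).* Theorems 1 and 2 give $\nu=\delta=0$, so $t\le t_S$. Equation (7) can be written as
$$
Y_j=(QI-q_{i_j}P_{i_j})^{-1}\sum_{l\ne i_j}q_lP_lY_{\ell(j,l)} .
$$
Expanding the inverse in a geometric series shows that $R^\star$ has nonnegative coefficients supported on $\mathcal W_S$, with $c_\varnothing=0$.

Equation (7) is also equivalent to
$$
\sum_lq_l\bigl(Y_j-Y_{\ell(j,l)}\bigr)=\sum_lA_lY_{\ell(j,l)} .
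$$
If $Fp=0$, induction gives $Y_j=p$ for all $j$. Replacing $A$ by $\varepsilon A$ and comparing with (6) gives $Y_j=p+\varepsilon t_jFp+O(\varepsilon^2)$. Thus $R^\star$ is positive, preserves steady states, and has step $t_S$.

Now let $R$ be any such scheme of step $t_S$. Then $a_u=0$ unless $j(u)$ is complete, so the right side of (A.4) equals $t=t_S$. It follows that $\sum_wc_wt_{j(w)}=0$. The stopping rule of $R$ therefore never stops at a complete position. It must stop at an incomplete one, because some letter is unavailable there. This determines the rule, so $R=R^\star$.

*Part (b).* Take $(1+\nu)R^\star-\nu I$. Its only possibly negative coefficient is $c_\varnothing=-\nu$. Its defect is zero and its step is $(1+\nu)t_S$.

*Part (c).* Consider
$$
R'=(I-h_SA_{i_S})^{-1}P_{i_{S-1}}\cdots(I-h_2A_{i_2})^{-1}P_{i_1}.
$$
With $h_j=1/q_{i_{j-1}}$ this is $R^\star$. Increase $h_2$ and $h_3$ by $\delta'\ge0$. These two solves are in different directions, so $R'$ is a positive scheme of step $t_S+\delta'$.

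At position $j\ge2$, its random word continues with $i_j$ or $i_{j-1}$, with probabilities in the ratio $h_jq_{i_j}:1$. It stops on reaching position 1. Since $h_j\ge1/q_{i_{j-1}}$, the smaller of $a_{u,1},a_{u,2}$ is $a_{u,i_{j-1}}$, which is exactly the inner sum in (A.4). Thus, using (4),
$$
t_S=\sum_u\min_ia_{u,i}=(t_S+\delta')-\delta(R'),
$$
so $\delta(R')=\delta'$. Choose $\delta'=\delta/(1+\nu)$ and take $(1+\nu)R'-\nu I$. ∎

### A.5 Proof of Corollary 5

Put $\tau=2/(d(d-1)q)$. We show by induction that $t_j\le(j-1)\tau$. This is clear for incomplete $j$. For complete $j$, the $d-1$ indices $\ell(j,l)$ with $l\ne i_j$ are distinct and smaller than $j$. Hence (6) gives
$$
(d-1)t_j\le\frac1q+\tau\sum_{k=1}^{d-1}(j-1-k)=(d-1)(j-1)\tau .
$$
Theorem 4(a) now yields (9).

For the cyclic schedule these indices are exactly $j-1,\dots,j-d+1$. The same calculation propagates the inequality $t_j\ge(j-d+1)\tau$, which holds for $j<d$.

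For $d=2$, equation (7) reads $Y_j=(I-A_{i_j}/q)^{-1}(I+A_{i_{j-1}}/q)Y_{j-1}$. This is one half of a Peaceman–Rachford step of length $2/q$. ∎

### A.6 Proof of Theorem 6

Constants below may depend on $d,k,\eta$, but not on $S$. Put
$$
\mu=Qt=(1-\eta)\frac{2S}{d-1},\qquad M=\Bigl\lfloor\Bigl(1-\frac\eta2\Bigr)\frac{2S}{d-1}\Bigr\rfloor .
$$
We construct a scheme $R=I+\bigl(\sum_us_uP_u\bigr)F/Q$. It preserves steady states, and by (5) its coefficients are
$$
c_\varnothing=1-s_\varnothing,\qquad c_{ui}=s_u/d-s_{ui}. \tag{A.5}
$$

*Step 1: an unsplit scheme.* Let $n_j=\lfloor\mu\rfloor+j$ for $0\le j\le k$, and let $L_j$ be the Lagrange polynomials for these nodes. Start from the Poisson law with mean $\mu$. For each $n=0,\dots,k$, add mass $\mu^{-k-1}$ at $n$ and subtract mass $\mu^{-k-1}L_j(n)$ at each $n_j$.

This preserves the moments of orders $0,\dots,k$. The change at $n_j$ is $O(\mu^{-1})$, while the Poisson mass there is of order $\mu^{-1/2}$. For large $S$ we therefore obtain the law of a random integer $N$ such that
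$$
\mathbb E\binom Nn=\frac{\mu^n}{n!},\qquad \mathbb P(N=n)\ge\mu^{-k-1}\qquad(0\le n\le k).
$$
The rule that stops after $N$ letters gives $R^0=\mathbb E\,(I+F/Q)^N$, which has order $k$. Its coefficients are $s_u^0=d^{-|u|}\,\mathbb P(N>|u|)$.

*Step 2: truncation.* Make the rule stop also when it reaches length $M$ or an incomplete position, as defined in Appendix A.4. The resulting coefficients $s^1_u$ equal $s^0_u$ when $|u|<M$ and $u$ has a complete position, and vanish otherwise. The corresponding $c^1_w$ are nonnegative and finitely supported in $\mathcal W_S$.

For the cyclic schedule, the complete positions are those at least $d$. From such a position, a uniform letter lowers the position by an independent amount, uniform on $\{0,\dots,d-1\}$. The sum of $M$ such amounts has mean at most $(1-\eta/2)S$. By Hoeffding's inequality, it exceeds $S-d$ with probability exponentially small in $S$.

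Beyond $M$, the law of $N$ is Poisson, and $M/\mu$ stays bounded away from 1. The Poisson tail bound and the preceding estimate give, for some $\kappa>0$,
$$
\sum_u(1+|u|)^k\,(s^0_u-s_u^1)=O(e^{-\kappa S}). \tag{A.6}
$$

*Step 3: restoring the order.* Expand $\sum_u(s^0_u-s^1_u)P_u$ in the variables $P_i-I=A_i/q$. Let $H$ be the part of degree less than $k$. A monomial of degree less than $k$ occurs in $P_u$ with coefficient at most $(1+|u|)^k$. By (A.6), we can therefore write
$$
H=\sum_{|u|<k}h_uP_u,\qquad h_u=O(e^{-\kappa S}).
$$
Set $s=s^1+h$. Then $\sum_us_uP_u$ and $\sum_us^0_uP_u$ agree through degree $k-1$. Hence $R$ agrees with $R^0$ through degree $k$, and has order $k$ and step $t$.

By (A.5), the correction changes only the coefficients $c_w$ with $|w|\le k$, each by $O(e^{-\kappa S})$. For large $S$, all these words have complete positions and length less than $M$. Their uncorrected coefficients are
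$$
c_w^1=d^{-|w|}\,\mathbb P(N=|w|)\ge d^{-k}\mu^{-k-1}.
$$
Thus all $c_w$ remain nonnegative for large $S$. They are finitely supported in $\mathcal W_S$, so $R$ has the form (3). ∎

### A.7 Proof of Theorem 7

Put $\alpha=q_1/Q\in(0,1)$ and
$$
G(x,y)=r\bigl(q_1(x-1),\,q_2(y-1),\dots,q_d(y-1)\bigr)=\sum_{j\ge0}G_j(x)y^j .
$$
For (10) we have $P_i=E_i$. The entries of $r(A)\mathbf e_0$ are therefore the Taylor coefficients of $r$ in the variables $1+z_i/q_i$. So $G$ has nonnegative Taylor coefficients with sum 1. Moreover, $G=1$ on the line $\alpha x+(1-\alpha)y=1$ near $(1,1)$.

*Step 1: the poles have modulus at least $1/\alpha$.* Regard $b$ as a polynomial in $x$. Each $bG_j$ is a polynomial of degree at most $n$. Let $\rho$ be the smallest modulus of a finite pole of any $G_j$, with $\rho=\infty$ if there is none. There are finitely many possible poles, and each $G_j$ is bounded in the unit disc, so $\rho>1$.

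After cancelling common factors, we may assume that $b$ has no zero in $|x|<\rho$. The coefficients of the polynomials $bG_j$ are summable over $j$, because those of $G$ are summable. Hence $\sum_jG_j(x)y^j$ converges locally uniformly for $|x|<\rho$ and $|y|\le1$.

Suppose that $\rho<1/\alpha$, and put $y(x)=(1-\alpha x)/(1-\alpha)$. For $1<x<\rho$ we have $0<y(\rho)<y(x)<1$. The function $G(x,y(x))$ is real-analytic on this interval and equals 1 near its left endpoint, so it equals 1 throughout. All terms of the series are nonnegative, and thus
$$
G_j(x)\,y(\rho)^j\le1\qquad(1<x<\rho).
$$
Since $G_j$ has nonnegative coefficients, it is bounded in $|x|<\rho$. Then no $G_j$ has a pole of modulus $\rho$, a contradiction. Hence $\rho\ge1/\alpha$.

*Step 2: the derivative at 1.* We use the comparison with a Blaschke product that underlies Bernstein's inequality for rational functions [3].

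The function $f(x)=G(x,1)$ is a polynomial of degree at most $n$ divided by $b$. It satisfies $|f|\le1$ on the unit circle, $f(1)=1$, and $f'(1)=q_1t$. Let $\zeta_1,\dots,\zeta_k$ be the zeros of $b$, with multiplicity, so that $k\le n$ and $|\zeta_l|\ge1/\alpha$. Set
$$
B(x)=x^{n-k}\prod_{l=1}^k\frac{1-\bar\zeta_lx}{x-\zeta_l}.
$$
The quotient $f/B$ is holomorphic in $|x|\ge1$, including infinity. It has modulus at most 1 on the unit circle, and hence outside it. So $f(x)\le|B(x)|$ for $x>1$ near 1, with equality at $x=1$. Comparing right derivatives gives
$$
q_1t\le n-k+\sum_{l=1}^k\frac{|\zeta_l|^2-1}{|\zeta_l-1|^2}\le n\,\frac{1+\alpha}{1-\alpha}=n\Bigl(1+\frac{2q_1}{Q-q_1}\Bigr).
$$
Dividing by $q_1$ completes the proof. ∎
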